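# When does a mixed population have a unique equilibrium?: A Sharp Criterion for Linear Quadratic Mixed Mean Field Games with Real Drift Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a mixed population mean field game, a cooperative group interacts with a group of non-cooperative agents. Dayanıklı and Laurière introduced a linear quadratic model of this kind with scalar states. They proved existence of an equilibrium under a matrix inequality and left uniqueness open. We assume that the $2\times2$ drift matrix of the two group means has real eigenvalues, which is automatic when the mean field enters both drifts with the same sign. Under this assumption, we show that two explicit inequalities on the drift coefficients are necessary and sufficient for the equilibrium to exist and be unique for all costs, horizons and initial distributions. They always hold when both mean field coefficients are positive, or when the groups have the same dynamics. When both coefficients are negative and the non-cooperative states have the larger growth rate, they give an exact threshold for the proportion of cooperators. When the inequalities fail, some costs and horizons admit no equilibrium for almost every pair of initial means.

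## I. Introduction

A large population of interacting agents can be studied through one representative agent and the distribution of the others. Self-interested agents lead to a mean field game (MFG), and agents with a common objective lead to a mean field control (MFC) problem [2], [3]. Users of a common resource often behave in a way that lies between the two [4].

Dayanıklı and Laurière [1] proposed two linear quadratic models for such behavior. In the *mixed individual* model, each agent is partly altruistic. In the *mixed population* model, a proportion $p$ of the agents is non-cooperative and the others cooperate. For the first model, [1, Theorem 4.3] gives existence and uniqueness under a sign condition. For the second, [1, Theorem 4.7] gives existence only. Its hypothesis, taken from [12], asks for auxiliary matrices that satisfy a matrix inequality along the solution of a Riccati equation. This leaves open whether the equilibrium is unique, and whether any hypothesis is needed.

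The closest later work is [5], which extends both models beyond the linear quadratic case and proves existence and uniqueness in a fisheries application. A related mixed individual model is solved for short horizons in [6]. Fujii [7] gives sufficient conditions for existence with cooperative and non-cooperative populations, and other interpolations between MFG and MFC appear in [8]. The role of nonsymmetric Riccati equations in linear quadratic MFGs is studied in [9], [10]. For fixed costs and horizon, unique solvability of an open-loop linear quadratic game amounts to the invertibility of a matrix [11]. The difficulty is to decide when this matrix stays invertible for all costs and horizons.

Our main result, Theorem 3.5, decides this for the mixed population model whenever the drift matrix of the group means has real eigenvalues. The criterion is necessary and sufficient, it needs no weak coupling, and it includes mean field coefficients of opposite signs. We do not obtain a classification for non-real eigenvalues. The proof shows that a nonsymmetric Riccati solution keeps positive principal minors. The idea of following minors along a linear flow comes from totally positive differential systems [13], [14]. That theory concerns tridiagonal systems with a sign pattern that ours need not have, so we construct the invariant inequalities directly.

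Section II recalls the two models. In Section III, we characterize equilibria by forward-backward stochastic and ordinary differential equations (FBSDEs and FBODEs). We then observe that the sign condition in the mixed individual model can be dropped, and we prove the main result. Section IV concludes.

## II. Mean field version

The models are those of [1]. States and controls are real valued, and $T>0$ is the horizon. Each representative agent has a Brownian motion and an independent square integrable initial state. Her controls are the square integrable processes that are progressively measurable for the filtration these generate. Controls that agree almost everywhere are identified. All coefficients are constant, with
$$c_\alpha,c_X,c_\mu,c_T>0,\qquad b_\alpha,b_\mu\neq0,\qquad b_X,\sigma\in\mathbb R.$$

### A. Mixed individual

Let $\lambda\in[0,1]$. Given a continuous deterministic flow $\bar X$, the state follows
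$$dX_t=\big(b_\alpha\alpha_t+b_XX_t+b_\mu(\lambda\bar X_t+(1-\lambda)\mathbb E[X_t])\big)dt+\sigma dW_t,$$
and the agent minimizes
$$\frac12\mathbb E\Big[\int_0^T\Big(c_\alpha\alpha_t^2+c_XX_t^2+c_\mu\big(\lambda\bar X_t^2+(1-\lambda)\mathbb E[X_t]^2\big)\Big)dt+c_TX_T^2\Big].$$

**Definition 2.1 (Mixed individual MFNE).** A pair $(\hat\alpha,\bar X)$ is a mixed individual mean field Nash equilibrium (MI-MFNE) if $\hat\alpha$ is optimal given $\bar X$ and the resulting state has mean $\bar X$.

### B. Mixed population

Let $p\in(0,1)$ and $\bar X_t=p\bar X_t^{\rm NC}+(1-p)\bar X_t^{\rm C}$. For $j\in\{{\rm NC},{\rm C}\}$, the state of the representative agent of group $j$ follows
$$dX^j_t=(b^j_\alpha\alpha^j_t+b^j_XX^j_t+b^j_\mu\bar X_t)dt+\sigma^jdW^j_t,$$
and she minimizes
$$\frac12\mathbb E\Big[\int_0^T\big(c^j_\alpha(\alpha^j_t)^2+c^j_X(X^j_t)^2+c^j_\mu\bar X_t^2\big)dt+c^j_T(X^j_T)^2\Big].$$
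The non-cooperative agent treats both group means as given. The cooperative agent treats $\bar X^{\rm NC}$ as given, while $\bar X^{\rm C}_t=\mathbb E[X^{\rm C}_t]$ varies with her control.

**Definition 2.2 (Mixed population MFE).** A triple $(\hat\alpha^{\rm NC},\hat\alpha^{\rm C},\bar X^{\rm NC})$ is a mixed population mean field equilibrium (MP-MFE) if:

1. $\hat\alpha^{\rm C}$ is optimal given $\bar X^{\rm NC}$;
2. $\hat\alpha^{\rm NC}$ is optimal given $\bar X^{\rm NC}$ and the mean $\bar X^{\rm C}$ produced by $\hat\alpha^{\rm C}$;
3. the resulting non-cooperative state has mean $\bar X^{\rm NC}$.

**Definition 2.3 (Universal well-posedness).** Fix $p$ and the coefficients of the dynamics. The mixed population model is *universally well posed* if it has exactly one MP-MFE for all positive cost coefficients, all $T>0$ and all initial distributions.

## III. Main results

We begin with a standard computation (see [3, Chapter 6]) that covers all three agents. Write $\eta=b_\alpha^2/c_\alpha$. For $\rho\in\mathbb R$ and $c>0$, the scalar Riccati equation
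$$\dot A_t=\eta A_t^2-\rho A_t-c,\qquad A_T=c_T\tag{1}$$
has a solution on $[0,T]$. Indeed, in reversed time the solution cannot reach $0$, and its derivative is at most $\rho A+c$.

**Lemma 3.1 (FBSDE characterization of best responses).** Let $\beta\in\mathbb R$, $\nu\ge0$, and let $\psi^1,\psi^2$ be continuous and deterministic. Consider the dynamics
$$dX_t=(b_\alpha\alpha_t+b_XX_t+\beta\mathbb E[X_t]+\psi^1_t)dt+\sigma dW_t\tag{2}$$
with running cost $\frac12(c_\alpha\alpha_t^2+c_XX_t^2+\nu\mathbb E[X_t]^2)+\psi^2_t\mathbb E[X_t]$ and terminal cost $\frac12c_TX_T^2$. A control is optimal if and only if $\alpha=-b_\alpha Y/c_\alpha$, where
$$dY_t=-(b_XY_t+c_XX_t+\beta\mathbb E[Y_t]+\nu\mathbb E[X_t]+\psi^2_t)dt+Z_tdW_t,\quad Y_T=c_TX_T.\tag{3}$$
Solutions of this FBSDE correspond one-to-one to solutions of the FBODE obtained by taking expectations, through
$$Y_t=A_t(X_t-\mathbb E[X_t])+\mathbb E[Y_t],\tag{4}$$
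where $A$ solves (1) with $\rho=2b_X$ and $c=c_X$.

*Proof.* For any control, the linear equation (3) has a unique solution. By Itô's formula, the derivative of the cost in a direction $\alpha'$ is $\mathbb E\int_0^T(c_\alpha\alpha_t+b_\alpha Y_t)\alpha'_t\,dt$. The cost is convex, so the first claim follows.

For a solution of the FBSDE, let $N$ be the left side of (4) minus the right side. Then
$$dN_t=(\eta A_t-b_X)N_tdt+(Z_t-\sigma A_t)dW_t,\qquad N_T=0,$$
so $N=0$. Conversely, given a solution of the FBODE, solve $d\tilde X=(b_X-\eta A)\tilde Xdt+\sigma dW$ with $\tilde X_0=X_0-\mathbb E[X_0]$. Adding $(\tilde X,A\tilde X)$ to that solution gives a solution of the FBSDE. ∎

We rederive the equations from this lemma because they differ from those printed in [1] in three places. The coefficient of $b_\mu A_t$ in [1, (7)] should be $2-\lambda$. The matrices $M_5,M_6$ in [1, Proposition 4.5] should have the opposite sign. The factor $2$ before $c^{\rm C}_\mu$ in [1, Theorem 4.4] should be absent; it only rescales a cost and does not affect our criterion.

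### A. Mixed individual

Here the scalar Riccati argument known from [9] is enough.

**Theorem 3.2 (Existence & uniqueness of a solution).** For every $T>0$ and $\lambda\in[0,1]$, there is exactly one MI-MFNE.

*Proof.* Apply Lemma 3.1 with $\beta=(1-\lambda)b_\mu$, $\nu=(1-\lambda)c_\mu$, $\psi^1=\lambda b_\mu\bar X$ and $\psi^2=0$. Equilibria correspond to solutions of
$$\dot{\bar X}=(b_X+b_\mu)\bar X-\eta\bar Y,\qquad\dot{\bar Y}=-(b_X+\beta)\bar Y-(c_X+\nu)\bar X,$$
with $\bar X_0$ given and $\bar Y_T=c_T\bar X_T$. Let $\Pi$ solve (1) with $\rho=2b_X+b_\mu+\beta$ and $c=c_X+\nu$. Given the forward equation, the backward one is a homogeneous linear equation for $\bar Y-\Pi\bar X$ with terminal value $0$. It is thus equivalent to $\bar Y=\Pi\bar X$, and the forward equation then determines $\bar X$. ∎

### B. Mixed population

We write the drift parameters as
$$a_1=b_X^{\rm NC},\quad a_2=b_X^{\rm C},\quad b_1=p\,b_\mu^{\rm NC},\quad b_2=(1-p)b_\mu^{\rm C},\quad m_i=a_i+b_i.$$
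With $\eta^j=(b^j_\alpha)^2/c^j_\alpha$, the cost parameters are
$$q_1=\eta^{\rm NC}c_X^{\rm NC},\quad\kappa=(1-p)^2\eta^{\rm C}c_\mu^{\rm C},\quad q_2=\eta^{\rm C}c_X^{\rm C}+\kappa,\quad g_1=\eta^{\rm NC}c_T^{\rm NC},\quad g_2=\eta^{\rm C}c_T^{\rm C}.$$
As the costs vary, these five numbers take all positive values with $\kappa<q_2$. Set
$$M=\begin{bmatrix}m_1&b_1\\b_2&m_2\end{bmatrix},\quad D=\begin{bmatrix}a_1&0\\0&m_2\end{bmatrix},\quad Q=\begin{bmatrix}q_1&0\\\kappa&q_2\end{bmatrix},\quad G=\begin{bmatrix}g_1&0\\0&g_2\end{bmatrix}.$$
Let the matrices $U,V$ solve
$$\dot U=MU+V,\qquad\dot V=QU-DV,\qquad U_0=0,\quad V_0=I,\tag{5}$$
and define $\Delta(t)=\det(V_t+GU_t)$. The next statement is the usual invertibility test (compare [11]).

**Proposition 3.3 (FBODE characterization of equilibria).** The MP-MFEs correspond one-to-one to the solutions of
$$\dot u=Mu+v,\qquad\dot v=Qu-Dv,\qquad v_T+Gu_T=0,\tag{6}$$
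with $u_0=(p\bar X_0^{\rm NC},(1-p)\bar X_0^{\rm C})^\top$. If $\Delta(T)\ne0$, there is exactly one MP-MFE. If $\Delta(T)=0$, there are infinitely many for $u_0$ in a proper subspace of $\mathbb R^2$, and none for other $u_0$.

*Proof.* For the non-cooperative agent, apply Lemma 3.1 with $\beta=\nu=0$, $\psi^1=b_\mu^{\rm NC}\bar X$ and $\psi^2=0$. For the cooperative agent, take
$$\beta=b_2,\quad\nu=(1-p)^2c^{\rm C}_\mu,\quad\psi^1=pb^{\rm C}_\mu\bar X^{\rm NC},\quad\psi^2=p(1-p)c^{\rm C}_\mu\bar X^{\rm NC}.$$
After imposing consistency, the equations for the means become (6) in the variables
$$u=\big(p\bar X^{\rm NC},(1-p)\bar X^{\rm C}\big)^\top,\qquad v=-\big(p\eta^{\rm NC}\mathbb E[Y^{\rm NC}],(1-p)\eta^{\rm C}\mathbb E[Y^{\rm C}]\big)^\top.$$
The controls are recovered from (4), and their means determine $v$.

The flow of (6) is invertible, so the linear map $(u_0,v_0)\mapsto v_T+Gu_T$ is onto $\mathbb R^2$. It has the form $\Gamma u_0+(V_T+GU_T)v_0$. If $V_T+GU_T$ is invertible, each $u_0$ determines one $v_0$. Otherwise its kernel is nontrivial and its range does not contain the range of $\Gamma$, which gives the last claim. ∎

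The matrix $M$ drives the weighted group means when no control is applied. We assume that this motion does not oscillate.

**Assumption 3.4.** The eigenvalues of $M$ are real, that is, $(m_1-m_2)^2+4b_1b_2\ge0$. We denote the larger one by $\Lambda$.

This holds if $b_\mu^{\rm NC}b_\mu^{\rm C}>0$. It also holds if $b_X^{\rm NC}=b_X^{\rm C}$, since the eigenvalues are then $a_1$ and $a_1+b_1+b_2$.

**Theorem 3.5 (Sharp criterion for existence & uniqueness).** Under Assumption 3.4, the mixed population model is universally well posed if and only if
$$\max(m_1,a_1)\le\max(\Lambda,-m_2)\qquad\text{and}\qquad m_2\le\max(\Lambda,-a_1).\tag{7}$$
If (7) fails, there is a nonempty open set of cost coefficients, each of which has a horizon at which no MP-MFE exists for almost every pair of initial means.

*Proof of necessity.* Suppose that (7) fails. We find parameters $q_1,g_1,g_2\ge0$ and $0\le\kappa\le q_2$ for which $\Delta$ takes a negative value. By continuity, it then does so on a nonempty open set of positive costs. Since $\Delta(0)=1$, each of these costs has a horizon with $\Delta(T)=0$, and Proposition 3.3 applies.

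Let $P(s)=\det(sI-M)$, and let hats denote Laplace transforms. At least one of the following three cases occurs.

(a) *$m_2>\max(\Lambda,-a_1)$.* Take $Q=0$ and $g_2=0$. By (5),
$$\Delta(t)=e^{-m_2t}\big(e^{-a_1t}+g_1U_{11}(t)\big),\qquad\hat U_{11}(s)=\frac{s-m_2}{(s+a_1)P(s)}.$$
The Laplace integral converges at $s=m_2$ and vanishes there. Hence $U_{11}$ takes a negative value, and so does $\Delta$ for large $g_1$.

In the other two cases, take $q_1=g_1=0$ and $q_2=\kappa$. The first row of $V$ is $(e^{-a_1t},0)$, and (5) gives
$$\Delta(t)=e^{-a_1t}\big(V_{22}(t)+g_2U_{22}(t)\big),\qquad\hat U_{22}(s)=\frac{s-m_1}{\pi_\kappa(s)},$$
where $\pi_\kappa(s)=(s+m_2)P(s)-\kappa(s-a_1)$. It suffices to show that $U_{22}$ takes a negative value.

(b) *$m_1>\max(\Lambda,-m_2)$.* Take $\kappa=0$ and argue as in (a), at $s=m_1$.

(c) *$a_1>\max(\Lambda,-m_2)$.* The function $(s+m_2)P(s)/(s-a_1)$ is positive on $(a_1,\infty)$ and tends to infinity at both ends. Let $\kappa^*>0$ be its minimum, attained at $s^*$. Since $\pi_\kappa(a_1)>0$, the cubic $\pi_\kappa$ always has a real root below $a_1$. For $\kappa=\kappa^*$, its other two roots equal $s^*$. For $\kappa$ slightly below $\kappa^*$, it has no root in $[a_1,\infty)$, so the two roots near $s^*$ form a non-real pair $\zeta,\bar\zeta$ with $\operatorname{Re}\zeta>a_1$. Thus $U_{22}(t)=\operatorname{Re}(Ce^{\zeta t})+O(e^{a_1t})$ with $C\ne0$, and $U_{22}$ changes sign. ∎

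*Proof of sufficiency.* Assume (7), fix positive costs, and set
$$\ell=\Lambda-m_2,\quad h=m_1-\Lambda,\quad\theta=-(m_1+m_2),\quad\gamma=-(a_1+m_2),\quad\xi=\frac{\kappa}{q_2}b_1.$$
Then $h\le\ell$, $\ell+h=m_1-m_2$, $\ell h=-b_1b_2$ and $\gamma=\theta+b_1$. The number $\xi$ lies strictly between $0$ and $b_1$. The first inequality in (7) says that $\min(h,-\theta)\le\min(0,b_1)$. Hence (7) implies
$$\min(h,-\theta)\le\min(0,\xi)\qquad\text{and}\qquad\max(\ell,\gamma)\ge0.\tag{8}$$

**Step 1: the Riccati equation.** As long as $V$ is invertible, write
$$R=UV^{-1}=\begin{bmatrix}x&b_1y\\-r/b_1&z\end{bmatrix},\qquad d=\det R,\qquad\phi=\operatorname{tr}(QR).$$
We have
$$\Delta=(1+g_1x+g_2z+g_1g_2d)\det V,\qquad\frac{d}{dt}\det V=(\gamma+\phi)\det V.\tag{9}$$
It is therefore enough to prove that $\det V$, $x$, $z$ and $d$ are positive for all $t>0$.

By (5), $\dot R=I+MR+RD-RQR$ and $R_0=0$. The Cayley–Hamilton theorem gives $RQR=\phi R-d\operatorname{adj}Q$. Consequently,
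$$\begin{aligned}
\dot x&=1-r+q_2d+(\ell+h-\gamma-\phi)x,\\
\dot r&=\ell hx+q_2\xi d-(\gamma+\phi)r,\\
\dot z&=1-\ell hy+q_1d-(\ell+h+\theta+\phi)z,\\
\dot y&=z-(\theta+\phi)y,\\
\dot d&=x+z-(\gamma+\theta+\phi)d.
\end{aligned}\tag{10}$$
For $k\in\mathbb R$, put $z_k=z+ky$, $r_k=r-kx$ and $\chi(k)=(k-\ell)(k-h)$. From (10),
$$\dot z_k=1-\chi(k)y+q_1d+(k-\ell-h-\theta-\phi)z_k,\tag{11}$$
$$\dot r_k=-k+\chi(k)x+q_2(\xi-k)d+(k-\gamma-\phi)r_k.\tag{12}$$
We also have the algebraic identities
$$\phi=q_1x+q_2z_\xi,\qquad d=xz_k+r_ky,\qquad(\xi-k)d=r_kz_\xi-r_\xi z_k.\tag{13}$$

We write $\dot f\simeq e$ when $\dot f=e+\omega f$ for some continuous function $\omega$. By variation of constants, if $f(0)\ge0$ and $e\ge0$ on $[0,t]$, then $f(t)\ge0$. For $t>0$, this inequality is strict if $f(0)>0$ or if $e$ is not identically zero on $[0,t]$.

Let $(0,\tau)$ be the largest interval on which $\det V$, $x$ and $z$ are positive. Since $R_t=tI+O(t^2)$, we have $\tau>0$. By (10) and (11),
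$$y,\ d,\ z_\ell,\ z_h>0\quad\text{on }(0,\tau).\tag{14}$$
Suppose that $\tau<\infty$. We reach a contradiction by showing that $\det V$, $z$ and $x$ are positive at $\tau$.

**Step 2: $\det V_\tau>0$.** The function $f=1-q_2y$ satisfies $\dot f=q_1x+q_2(\theta+\xi)y-\phi f$. Therefore
$$\theta+\xi\ge0\quad\Longrightarrow\quad0<f\le1\ \text{ on }[0,\tau).\tag{15}$$
In this case $\phi\ge q_2\xi y\ge-|\xi|$. If instead $\theta+\xi<0$, then $h\le\xi$ by (8), so $z_\xi\ge z_h\ge0$ and $\phi\ge0$. In both cases (9) gives $\det V_\tau\ge e^{(\gamma-|\xi|)\tau}>0$.

Thus $R$ is smooth on $[0,\tau]$, and the arguments for (14) and (15) also apply at $t=\tau$. From now on we work on $[0,\tau]$ and write $\delta=\xi-\ell$. By (12),
$$\ell\ge0\ \text{ and }\ \delta\le0\quad\Longrightarrow\quad r_\ell\le0.\tag{16}$$

**Step 3: $z(\tau)>0$.** If $h\le0$, then $z=z_h-hy>0$ at $\tau$ by (14).

Let $h>0$. Then $\ell>0$, and (8) gives $\theta\ge0$ and $\theta+\xi\ge0$. Put $F=1-hz_\ell$. Since $\dot z\simeq F+q_1d$, it suffices to prove $F>0$. By (11) and (13),
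$$\dot F\simeq h\big[(\theta+q_2z_\xi)z_\ell-q_1r_\ell y\big].\tag{17}$$
By (15), $\theta+q_2z_\xi\ge\theta+\xi q_2y\ge0$. If $\delta\le0$, then (16) and (17) give $F>0$.

If $\delta>0$, then $b_1>\xi>\ell>0$. Put $K=q_2\delta z_\ell-q_1r_\ell$. Equations (11), (12) and (17) give
$$\dot F\simeq h\big[(\theta+q_2z_\ell)z_\ell+yK\big],$$
$$\dot K=q_2\delta\big[F+(b_1-\ell)z_\ell\big]+q_1\ell+(\ell-\gamma-\phi)K.$$
Here $F(0)=1$ and $K(0)=0$. If $F$ had a first zero $t_1$, the second equation would give $K\ge0$ on $[0,t_1]$, and the first would then give $F(t_1)>0$. Hence $F>0$.

**Step 4: $x(\tau)>0$.** For every $k$ we have $\dot x\simeq1-r_k+q_2d$, and the right side equals $1$ at time $0$. It suffices to find one $k$ such that
$$r_k\le1+q_2d\quad\text{on }[0,\tau].\tag{18}$$
Put $H=1-r_\ell$ and $S=z_\xi-\delta d$. If $H>0$, then (18) holds with $k=\ell$. By (12) and (13),
$$\dot H\simeq\gamma+q_1x+q_2S,\qquad S=z_\xi H+r_\xi z_\ell,\tag{19}$$
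and hence also
$$\dot H\simeq\gamma+q_1x+q_2z_\ell r_\xi.\tag{20}$$
The following five cases cover all possibilities.

*Case 1: $\gamma<0$.* By (8), $\ell\ge0$. If $\delta\le0$, then (16) gives (18). If $\delta>0$, then $0<\xi<b_1$, so $\theta+\xi<\gamma<0$. By (10) and (12),
$$\frac d{dt}(q_2d-r_\ell)\simeq\ell+q_2(x+z)-q_2(\theta+\xi)d\ge0.$$
Thus $r_\ell\le q_2d$, which gives (18).

*Case 2: $\gamma\ge0$ and $\xi\le\ell$.* Substituting $r_\xi=1-H-\delta x$ in (20) gives
$$\dot H\simeq\gamma+q_1x+q_2z_\ell(1-\delta x)\ge0.$$
Hence $H>0$.

*Case 3: $\gamma\ge0$ and $\ell<\xi<0$.* Here $\chi(\xi)>0$, so $\dot r_\xi\simeq-\xi+\chi(\xi)x\ge0$ by (12). Hence $r_\xi\ge0$, and (20) gives $H>0$.

*Case 4: $\gamma\ge0$, $\xi>\max(\ell,0)$ and $h\le0$.* Let $\delta'=\xi-h>0$, so that $\chi(\xi)=\delta\delta'$. Equations (10)–(12) give
$$\dot S=1-\delta x-hz_\ell+(q_1+\delta\gamma)d-(\theta+\phi)S,$$
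$$\dot r_\xi=-\xi+\delta\delta'x+(\xi-\gamma-\phi)r_\xi.$$
The terms in $x$ cancel in $L=S+r_\xi/\delta'$, which satisfies $L(0)=0$ and
$$\dot L+(\theta+\phi)L=-h\Big(\frac1{\delta'}+z_\ell\Big)+(q_1+\delta\gamma)d-\frac{b_1-\xi}{\delta'}\,r_\xi.\tag{21}$$

Suppose that $H$ has a first zero $t_1$. By (19), $L=z_\xi H+(z_\ell+1/\delta')r_\xi$, and $z_\xi\ge z_\ell\ge0$. At any point of $[0,t_1]$ where $L<0$, we therefore have $r_\xi<0$. Since $b_1>\xi$, the right side of (21) is nonnegative at such a point. Variation of constants, started at the last preceding zero of $L$, shows that there is no such point.

So $L\ge0$ on $[0,t_1]$. Where $r_\xi\le0$, this gives $S\ge L\ge0$. Where $r_\xi\ge0$, the identity in (19) gives $S\ge0$. The equation for $H$ in (19) now yields $H(t_1)>0$, a contradiction. Hence $H>0$.

*Case 5: $\xi>\ell\ge h>0$.* By (8), $\theta\ge0$, so $\gamma=\theta+b_1>\xi$. Also $\phi\ge0$, and $0<f\le1$ by (15). From (12),
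$$\frac d{dt}(\ell+\delta r_\ell)\simeq q_2\delta^2d+\ell(\gamma-\xi+\phi)\ge0,$$
so $r_\ell\ge-\ell/\delta$. With $\delta'=\xi-h$, equations (10) and (13) then give
$$\dot x=1-fr_\ell-(\gamma-h+q_1x+q_2\delta y)x\le\frac\xi\delta-\delta'x.$$
Since $x(0)=0$, it follows that $\delta\delta'x\le\xi$. Therefore $\dot r_\xi\simeq-\xi+\delta\delta'x\le0$ and $r_\xi\le0$. This gives (18) with $k=\xi$.

Steps 2–4 contradict the maximality of $\tau$, so $\tau=\infty$. By (9) and (14), $\Delta(T)>0$ for every $T$, and Proposition 3.3 completes the proof. ∎

We now state the criterion for each pattern of signs.

**Corollary 3.6 (Explicit form of the criterion).**

1. If $b_\mu^{\rm NC},b_\mu^{\rm C}>0$, the model is universally well posed.
2. If $b_\mu^{\rm NC},b_\mu^{\rm C}<0$, it is universally well posed if and only if
$$b_X^{\rm NC}\le b_X^{\rm C}\qquad\text{or}\qquad1-p\ge\frac{b_X^{\rm NC}+b_X^{\rm C}}{|b_\mu^{\rm C}|}.$$
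3. If $b_\mu^{\rm NC}<0<b_\mu^{\rm C}$ and Assumption 3.4 holds, it is universally well posed if and only if $a_1+m_2\le0$.
4. If $b_\mu^{\rm C}<0<b_\mu^{\rm NC}$ and Assumption 3.4 holds, then $m_1\ne m_2$. The necessary and sufficient condition is $a_1+m_2\le0$ when $m_1<m_2$, and $m_1+m_2\le0$ when $m_1>m_2$.

In particular, if the two groups share the same $b_X$ and $b_\mu$, the MP-MFE exists and is unique for every $p\in(0,1)$, every $T$ and all positive costs.

*Proof.* We have $P(m_1)=P(m_2)=-b_1b_2$ and $P(a_1)=b_1(a_2-a_1)$.

If $b_1b_2>0$, then $m_1$ and $m_2$ lie strictly between the eigenvalues, and (7) reduces to $a_1\le\max(\Lambda,-m_2)$. For $b_1>0$ this holds because $a_1<m_1$. For $b_1<0$ we have $a_1>m_1$, so $a_1\le\Lambda$ is equivalent to $P(a_1)\le0$, that is, to $a_1\le a_2$. The alternative $a_1\le-m_2$ is the stated bound on $1-p$.

If $b_1b_2<0$, real eigenvalues lie strictly between $m_1$ and $m_2$. For $m_1<m_2$, condition (7) reduces to $a_1+m_2\le0$. For $m_1>m_2$, it reduces to $\max(m_1,a_1)+m_2\le0$. This proves items 3 and 4. ∎

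For example, take $b_X^{\rm NC}=2$, $b_X^{\rm C}=1$ and $b_\mu^{\rm NC}=b_\mu^{\rm C}=-4$. The model is universally well posed exactly when at least three quarters of the agents cooperate.

**Remark 3.7 (Non-real eigenvalues).** Assumption 3.4 cannot simply be removed. Take $m_1=m_2=-1$ and $b_1=-b_2=10$, so that $a_1=-11$. Then (7) holds for any real number put in place of $\Lambda$. However, for $Q=0$,
$$z(t)=\int_0^te^{-2s}\cos(10s)\,ds,\qquad z(3\pi/20)=\frac{2-10e^{-3\pi/10}}{104}<0.$$
By (9), $\Delta(3\pi/20)<0$ for $g_1=0$ and large $g_2$. As in the proof of necessity, the model is not universally well posed.

## IV. Conclusion & Future Work

For the scalar linear quadratic mixed population model with real drift spectrum, we have determined exactly which dynamics give a unique equilibrium for all costs, horizons and initial distributions. This covers every model in which the mean field enters both drifts with the same sign, and every model in which the groups share the coefficient $b_X$. The mixed individual model always has a unique equilibrium, whereas the mixed population model can have none, even with strictly convex costs.

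The remaining region is $b_1b_2<0$ with $|m_1-m_2|<2\sqrt{|b_1b_2|}$. There, Proposition 3.3 decides each given instance, but we have no criterion in terms of the drift alone. Extensions to vector-valued states and to more than two groups are also open.
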